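# How the Clustering Penalty Depends on the Fitting Algorithm in High-Dimensional Gaussian Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

We study the choice of the number of components in normal mixture regression models when the covariates are Gaussian and their number $p$ is proportional to the sample size $n$. Let $\delta=\lim(1-Kp/n)>0$. We prove that, up to factors free of $K$, the smallest residual variance of $K$ fitted regressions is $K^{-2/\delta}$. For stable procedures, whose estimated coefficients have a vanishing Lipschitz constant in the data, it is $K^{-2}$. Consequently, for large $K$ and bounded variance ratios, the clustering penalty of the mixture regression criterion (MRC) has exactly the critical size for stable procedures, but is too small by the factor $1/\delta$ for an exhaustive search. When the truth is a single regression, $K\ge3$, and $\delta$ is small, there are spurious fits that the MRC prefers to the true model, yet no stable procedure finds one. Finally, we correct the penalty and prove that an exhaustive search then selects the number of components consistently, provided that the true components are sufficiently separated and each true proportion is at least twice the limit of $p/n$.

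KEY WORDS: Clusterwise regression; EM algorithm; Minimal penalty; Mixture models; Model selection; Stability.

## 1. INTRODUCTION

Investigators who suspect that a population is heterogeneous often fit several regressions to one sample and let the data decide which observation follows which regression. This freedom is costly. Brusco, Cradit, Steinley, and Fox (2008) found by simulation that clusterwise regression can explain most of the variation in a response that is unrelated to the covariates. A criterion for the number of components must charge for this gain, and so we need to know how large it is.

Naik, Shi, and Tsai (2007) proposed the mixture regression criterion (MRC), which adds an entropy term, the clustering penalty, to the small-sample penalty of Hurvich and Tsai (1989). They recommended it especially when the number of variables is a sizable fraction of the sample size. Their efficiency theorem does not cover that case, because it requires $p^2/n\to0$. Consistency theorems for order selection (Keribin 2000; Gassiat and van Handel 2013), tests for the number of regressions (Kasahara and Shimotsu 2015), and recent work on overspecified models (Khalili, Liu, Nguyen, and Ho 2026) keep the dimension fixed. The high-dimensional theory of Städler, Bühlmann, and van de Geer (2010) relies on sparsity. To our knowledge, the necessary size of the clustering penalty has not been determined when $p$ is proportional to $n$.

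We determine it here for Gaussian covariates and bounded variance ratios, and we find that it depends on how the model is fitted. Let $\delta$ be the fraction of degrees of freedom left by $K$ regressions. An exhaustive search lowers the log residual variance by $(2/\delta)\log K$, whereas the best stable procedures lower it by $2\log K$, in both cases up to terms bounded in $K$. The clustering penalty for $K$ equal components is $2\log K$ per observation. For large $K$ it is therefore the minimal penalty, in the sense of Birgé and Massart (2007), for stable procedures, while the minimal penalty for an exhaustive search is $1/\delta$ times as large. Dividing a constant multiple of the penalty by $\delta$ gives a criterion that is consistent for sufficiently large and well-separated true components.

The closest mathematical work concerns projections of Gaussian point clouds. Bickel, Kur, and Nadler (2018) and Montanari and Zhou (2022) bounded the set of empirical distributions that such projections can have. Montanari and Zhou (2024) described those reached by a class of message-passing algorithms, and Huang, Sellke, and Sun (2026) characterized those reached by Lipschitz algorithms. Both descriptions are stochastic control problems, and we borrow that viewpoint. A penalty, however, requires explicit bounds that remain useful as $K\to\infty$ or $\delta\to0$. We obtain such bounds with constants that are uniform in $K$ and $\delta$.

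Section 2 presents the model and the two laws for the residual variance. Section 3 gives their consequences for model selection, and Section 4 discusses limitations. Proofs are in the Appendixes.

## 2. SPURIOUS FIT IN MIXTURE REGRESSION MODELS

### 2.1 Model Structure

The true model is

$$y_i=\mathbf x_i'\boldsymbol\beta^0_{z_i^0}+\sigma^0_{z_i^0}e_i,\qquad i=1,\dots,n,\tag{1}$$

where the class label $z_i^0$ equals $j$ with probability $\alpha_j^0>0$, for $j=1,\dots,K^0$. We allow $K^0=1$. Write $\mathbf Y=(y_1,\dots,y_n)'$ and $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)'$. The following assumptions are in force throughout.

*Assumption 1.* The covariates $\mathbf x_i\sim N(\mathbf 0,\mathbf I_p)$, the errors $e_i\sim N(0,1)$, and the labels are all independent. The quantities $K^0$, $\alpha_j^0$, $\sigma_j^0>0$, and $\boldsymbol\beta_j^{0\prime}\boldsymbol\beta_l^0$ do not depend on $n$.

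*Assumption 2.* As $n\to\infty$, $p/n\to\gamma>0$. The candidate order $K$ is fixed, and $\delta=1-K\gamma>0$.

Put
$$\sigma=\min_j\sigma_j^0,\qquad V=\max_j\{|\boldsymbol\beta_j^0|^2+(\sigma_j^0)^2\},\qquad \alpha_*=\min_j\alpha_j^0.$$
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The letter $C$ denotes absolute constants, and "whp" means with probability tending to 1. Conditions such as "$K$ large" or "$\delta$ small" refer to fixed values, with $n\to\infty$ afterward.

### 2.2 Model Estimation

A *fit* consists of vectors $\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_K$ and weights $\tau_{ik}\ge0$ with $\sum_k\tau_{ik}=1$. Define
$$\hat n_k=\sum_i\tau_{ik},\qquad \hat\alpha_k=\hat n_k/n,\qquad \mathrm{RSS}_k=\sum_i\tau_{ik}(y_i-\mathbf x_i'\hat{\boldsymbol\beta}_k)^2,$$
$$S^2=\frac1n\sum_k\mathrm{RSS}_k,\qquad \hat H=-\sum_k\hat\alpha_k\log\hat\alpha_k\le\log K.$$
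The variances $\hat\sigma_k^2$ of the fit minimize $\sum_k(\hat n_k\log\sigma_k^2+\mathrm{RSS}_k/\sigma_k^2)$ subject to Hathaway's (1985) constraint $\min_{k,l}\sigma_k/\sigma_l\ge c$, where $c\in(0,1]$ is fixed. Every M-step of the constrained EM algorithm produces a fit. A fit is *balanced* if its weights are 0 or 1 and $|\hat n_k-n/K|\le n^{2/3}$ for all $k$.

A procedure that returns $\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_K$ is *stable* if there are numbers $L_n\to0$ and sets $\Omega_n$, containing the data whp, such that

$$|\hat{\boldsymbol\beta}_k(\mathbf X,\mathbf Y)-\hat{\boldsymbol\beta}_k(\tilde{\mathbf X},\tilde{\mathbf Y})|\le L_n\|(\mathbf X,\mathbf Y)-(\tilde{\mathbf X},\tilde{\mathbf Y})\|_F\tag{2}$$

for all $k$ and all pairs of datasets in $\Omega_n$. The procedure and $\Omega_n$ may depend on an independent random seed. Ordinary least squares, for example, satisfies (2) with $L_n=O(n^{-1/2})$.

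Given a stable procedure, a *stable fit* is any fit that uses its coefficients. The weights are unrestricted and may depend on the data in any way.

### 2.3 The Smallest Residual Variance

*Theorem 1.* The following statements hold whp.

(a) Every fit satisfies $S^2\ge(\delta\sigma^2/7)\exp(-2\hat H/\delta)$.

(b) If $K\ge2$, some balanced fit satisfies $S^2\le CV\delta^{-2}K^{-2/\delta}$.

Appendix A gives the proof. When $K^0=1$, subtracting $\mathbf X\boldsymbol\beta_1^0$ from $\mathbf Y$ lets us take $V=\sigma^2$. In that case, for every $K\ge2$ and every $\delta$, whp
$$\Big|\log\frac{\min S^2}{\sigma^2}+\frac{2\log K}{\delta}\Big|\le C\log\frac2\delta .$$

### 2.4 The Residual Variance of Stable Procedures

*Theorem 2.* For every stable procedure, statements (a) and (b) hold whp.

(a) For a fixed $\zeta\in(0,1]$, all $k$, and all $w>0$,
$$\#\{i:|y_i-\mathbf x_i'\hat{\boldsymbol\beta}_k|\le\sigma w\}\le(1+\zeta)p+nw\exp\{C\log^2(2/\zeta)\}.$$

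(b) Every stable fit satisfies $S^2\ge\sigma^2\exp\{-2\hat H-C\log^2(2/\delta)\}$.

(c) Conversely, if $K\ge2$, some stable procedure yields whp a balanced fit with $S^2\le CVK^{-2}$.

Appendix B gives the proof. Part (a) says that, apart from about $p$ observations that it may interpolate, a stable regression leaves residuals whose density near 0 is bounded. Theorem 1 shows that unrestricted regressions can do far better.

*Remark 1.* If $\Omega_n$ is not assumed to have high probability, the proof still shows that the data fall in $\Omega_n$ and violate (a) or (b) with probability tending to 0. This version applies to $T$ iterations of the EM updates of Naik et al. (2007, sec. 2.2), started from weights that are independent of the data.

To see this, let $\mathbf W_k=\operatorname{diag}(\tau_{1k},\dots,\tau_{nk})$ and $M\ge2$. Let $\Omega_n$ be the set on which $\|\mathbf X\|\le3\sqrt n$, $|\mathbf Y|\le M\sqrt n$, and, at every iteration:

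- all residuals are at most $M$ in absolute value;
- all proportions, variances, and eigenvalues of $\mathbf X'\mathbf W_k\mathbf X/n$ are at least $1/M$.

For two datasets in $\Omega_n$, the normal equations give
$$\boldsymbol\beta_k-\tilde{\boldsymbol\beta}_k=(\mathbf X'\mathbf W_k\mathbf X)^{-1}\{\mathbf X'\mathbf W_k(\mathbf Y-\mathbf X\tilde{\boldsymbol\beta}_k)-\tilde{\mathbf X}'\tilde{\mathbf W}_k(\tilde{\mathbf Y}-\tilde{\mathbf X}\tilde{\boldsymbol\beta}_k)\}.$$
If data and weights are measured by $n^{-1/2}\|\cdot\|_F$, this update has Lipschitz constant at most $M^C$, and so do the other updates. Hence $L_n\le M^{CT}/\sqrt n$, which tends to 0 when $T\log M=o(\log n)$.

*Remark 2.* A constrained maximum likelihood estimate, together with its posterior weights, is a fit. Its value of $-2\log(\text{likelihood})-n\log(2\pi e)$ is
$$\sum_k\hat n_k\log\hat\sigma_k^2+2n\hat H+2\sum_{i,k}\tau_{ik}\log\tau_{ik}\ \ge\ n\log(c^2S^2),$$
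by concavity of the entropy and (4) below. Compare it with the equal-proportion, common-variance mixture built from Theorem 1(b). It follows that the estimate has $S^2\le Cc^{-2}V\delta^{-2}K^{2-2/\delta}$. By Theorem 2(b), no stable procedure computes it when $K\ge2$ and $\delta$ is small, or when $\delta<1/2$ and $K$ is large.

## 3. SELECTING THE NUMBER OF COMPONENTS

### 3.1 The Weighted Criterion

For $B>0$, define

$$\mathrm{MRC}_B=\sum_k\hat n_k\log\hat\sigma_k^2+\sum_k\frac{\hat n_k(\hat n_k+p)}{\hat n_k-p-2}-2B\sum_k\hat n_k\log\hat\alpha_k.\tag{3}$$

The MRC is the case $B=1$. We set (3) equal to $+\infty$ if some $\hat n_k\le p+2$, where Naik et al. substituted a small positive denominator.

Hathaway's constraint is scale invariant, so $\sum_k\mathrm{RSS}_k/\hat\sigma_k^2=n$. This forces $\max_k\hat\sigma_k^2\ge S^2$. The common variance $S^2$ is also feasible. Therefore

$$\min_k\hat\sigma_k^2\ge c^2S^2,\qquad \sum_k\hat n_k\log\hat\sigma_k^2\le n\log S^2.\tag{4}$$

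With $\gamma_n=p/n$, the second term of (3), divided by $n$, is at least

$$1+2K\gamma_n+2\gamma_n^2\sum_k\frac1{\hat\alpha_k-\gamma_n}\ \ge\ \frac2\delta-1+o(1),\tag{5}$$

and for balanced fits it tends to $2/\delta-1$. Consequently,

$$\mathrm{MRC}_B/n\ge\log S^2+2/\delta-1+2B\hat H+2\log c+o(1)\quad\text{for all fits},\tag{6}$$

$$\mathrm{MRC}_B/n\le\log S^2+2/\delta-1+2B\log K+o(1)\quad\text{for balanced fits}.\tag{7}$$

Our benchmark is the *oracle fit*, which uses the true labels and least squares within each true class. We say that a fit *beats the oracle* if its criterion value is no larger. Suppose that $\gamma\le\alpha_*/2$, and let $H^0=-\sum_j\alpha_j^0\log\alpha_j^0$. The oracle has $\mathrm{RSS}^0_j/n\to(\alpha_j^0-\gamma)(\sigma_j^0)^2$ in probability, so whp its criterion value satisfies

$$|\mathrm{MRC}^0_B/n-2BH^0|\le C_0,\tag{8}$$

where $C_0$ depends only on $c$ and the true variances.

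### 3.2 The Minimal Clustering Penalty

*Theorem 3.* Fix the true model, $c$, and $B>0$.

(a) Fix $\delta\in(0,1)$. For all sufficiently large $K$, with $\gamma=(1-\delta)/K$, the following hold whp.

- If $B>1$, no stable fit beats the oracle. If $B<1$, a fit from some stable procedure does.
- If $B>1/\delta$, no fit beats the oracle. If $B<1/\delta$, some balanced fit does.

(b) Fix $K\ge2/\alpha_*$, which allows every $K\ge2$ when $K^0=1$. For all sufficiently small $\delta$, the following hold whp.

- No stable fit beats the oracle.
- If $K\ge3$, some balanced fit beats the oracle. If $K=2$, no fit does.

Appendix C gives the proof. The distinction between two and three components has a simple source. When $\delta$ is small, the parameter penalty is about $2/\delta$ per observation and the spurious gain is about $(2/\delta)\log K$, and $\log2<1<\log3$.

### 3.3 A Consistent Criterion

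Theorem 3(b) shows that no constant weight protects an exhaustive search. We therefore define the *corrected criterion* to be (3) with
$$B=\frac{B_0}{1-Kp/n},$$
where each fit is charged according to its own order $K$. Let $\Delta=\min_{j\ne l}|\boldsymbol\beta_j^0-\boldsymbol\beta_l^0|$, with $\Delta=\infty$ when $K^0=1$.

*Theorem 4.* There is a constant $B_0$, depending only on $c$ and the true proportions and variances, with the following property. For each $\gamma\le\alpha_*/2$ there is a finite $\Delta_0$ such that, if $\Delta\ge\Delta_0$, then whp, for every $K\ne K^0$ with $K\gamma<1$:

(a) no stable $K$-component fit beats the oracle under $\mathrm{MRC}_{B_0}$;

(b) no $K$-component fit beats the oracle under the corrected criterion.

In particular, minimizing the corrected criterion over all $K<1/\gamma$ and all fits selects $K^0$ whp.

Appendix C gives the proof. By Theorem 3(a), the orders $1$ and $1/\delta$ of the two weights cannot be reduced, even when $K^0=1$.

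*Remark 3.* The small-sample and high-dimensional simulations of Naik et al. (2007) included candidates with $Kp/n$ close to 1, and the MRC rejected them almost without exception. Their covariates were not Gaussian, so our theorems do not apply to those experiments directly. Theorem 3(b) does show that such a success need not survive a more thorough optimization. In our setting, nearly saturated fits that defeat the MRC exist, and a stable algorithm does not find them.

## 4. CONCLUDING REMARKS

For Gaussian covariates and $p$ proportional to $n$, the penalty needed to prevent overclustering depends on the search as well as on the model. For large $K$, the critical weight of the clustering penalty is 1 for stable procedures and $1/\delta$ for an exhaustive search.

Three limitations suggest further work.

1. Stability is not the same as polynomial running time. Theorem 2 does not cover every efficient algorithm, or EM run for arbitrarily many iterations.
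2. Theorem 3 exhibits fits that defeat the MRC, but does not evaluate the MRC at the global maximum likelihood estimate, whose proportions may be unbalanced.
3. We have not optimized $B_0$ or $\Delta_0$, and all candidates in a comparison use the same $p$ variables. Practical constants, and simultaneous variable selection in this regime, remain to be found.

## APPENDIX A: PROOF OF THEOREM 1

Rotate the covariates so that all $\boldsymbol\beta_j^0$ are supported on the first $K^0$ coordinates, and split $\mathbf X=(\mathbf X_0,\mathbf X_1)$ accordingly. Then $\mathbf X_1$ is independent of $\mathbf Y$. Splitting each error into two independent normal parts, we can also write

$$\mathbf Y=\boldsymbol\mu+\sigma\boldsymbol\varepsilon,\tag{A.1}$$

where $(\mathbf X_1,\boldsymbol\varepsilon)$ has independent $N(0,1)$ entries and is independent of $(\mathbf X_0,\boldsymbol\mu)$.

### A.1 Proof of Part (a)

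Let $\nu=n-Kp$. Fix a labeling $z$ of the observations, and let $H_z$ be the entropy of its proportions. Given $(\mathbf X,\boldsymbol\mu)$, its total least squares residual sum $\mathrm{RSS}_z$ is stochastically at least $\sigma^2\chi^2_\nu$. We have $P(\chi_\nu^2\le t\nu)\le(et)^{\nu/2}$ and $\sum_ze^{-nH_z}\le(n+1)^K$. Hence, except with probability at most $(n+1)^K(e/3)^{\nu/2}$,
$$\mathrm{RSS}_z\ge(\nu\sigma^2/3)\exp(-2nH_z/\nu)\quad\text{for all }z.$$

Given any fit, draw labels independently with probabilities $\tau_{ik}$. By the Markov and Chebyshev inequalities, some outcome $z$ has $\mathrm{RSS}_z\le2nS^2$ and group sizes within $n^{2/3}$ of the $\hat n_k$. Then $H_z=\hat H+o(1)$ uniformly, and (a) follows.

### A.2 A Fit With Constant Coefficients

Let $\hat{\boldsymbol\beta}_k$ be $\sqrt{8V}$ times the $(K^0+k)$th coordinate vector, and assign each observation to its smallest absolute residual. By symmetry, this fit is balanced whp.

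For independent standard normal $x_1,\dots,x_K$ and a real number $a$, we have $P(|x_1-a|\le t)\ge\frac12e^{-a^2/2}\min(t,1)$. Thus
$$P(\min_k|x_k-a|>t)\le P(|x_1-a|>t)\exp\{-\tfrac12(K-1)e^{-a^2/2}\min(t,1)\}.$$
Integration against $2t\,dt$ gives $E\min_k(x_k-a)^2\le Ce^{2a^2}K^{-2}$. Now take $a=y_i/\sqrt{8V}$, for which $Ee^{2a^2}\le\sqrt2$. The law of large numbers gives $S^2\le CVK^{-2}$ whp. Constant coefficients are stable, so this proves Theorem 2(c).

### A.3 Proof of Part (b)

Put $\rho=1-\delta$ and $\omega=e^{-2}K^{1/\delta}$. If $\omega<K/\delta$, the fit of Section A.2 suffices. Assume therefore that $\omega\ge K/\delta$, and set $\theta=(1-\omega^{-2})^{1/2}$. Then $\theta^2\ge3/4$ and $1-\theta\le\omega^{-2}$.

We combine a second moment bound with concentration, as did Frieze (1990). The centering in Step 1 plays the role of the weighting of Achlioptas and Peres (2004).

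*Step 1: A distribution with a planted fit.* Let $\eta=\delta/200$ and $a_i=y_i\{\eta/(12V)\}^{1/2}$, so that $Ee^{3a_i^2}\le(1-\eta/2)^{-1/2}<1+\eta$. Let $\mathcal G$ be the set of labelings $z$ whose group sizes $n_k$ satisfy
$$|n_k-n/K|\le n^{2/3},\qquad\sum_{i:z_i=k}e^{3a_i^2}\le(1+\eta)n_k\quad\text{for all }k.$$
By the law of large numbers, whp $\mathcal G$ contains at least half of the $K^n$ labelings. Condition on such a $\mathbf Y$.

Let $q=p-K^0$. Choose $z$ uniformly from $\mathcal G$, and independently choose a uniform orthonormal frame $\mathbf b_1,\dots,\mathbf b_K$ in $\mathbb R^q$. Define
$$\mathbf m_k=\frac{K\mathbf b_k-\sum_l\mathbf b_l}{K-1},$$
so that $\mathbf b_k'\mathbf m_k=1$, $\sum_k\mathbf m_k=\mathbf 0$, and $|\mathbf m_k|^2\le2$. Generate the rows of $\mathbf X_1$ independently, with row $i$ drawn from $N(a_i\mathbf m_k,\mathbf I-\theta\mathbf b_k\mathbf b_k')$, where $k=z_i$. Let $\mathcal L$ be the density of the resulting mixture with respect to the actual standard normal law of $\mathbf X_1$. We show that $E\mathcal L^2\le e^{o(n)}$.

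*Step 2: One row.* Let $\boldsymbol\xi=a_i\mathbf m_k+\sqrt{-\theta}\,g\mathbf b_k$, with $g\sim N(0,1)$. Comparing Laplace transforms shows that the density ratio of row $i$ at $\mathbf x$ is $E_g\exp(\boldsymbol\xi'\mathbf x-\boldsymbol\xi'\boldsymbol\xi/2)$. This integral converges absolutely because $\theta<1$.

For a second frame and a label $l$, put $Q_{kl}=\mathbf b_k'\tilde{\mathbf b}_l$ and $G_{kl}=\mathbf m_k'\tilde{\mathbf m}_l$. The expected product of the two density ratios is $E\exp(\boldsymbol\xi'\tilde{\boldsymbol\xi})$. Taking the modulus inside the expectation bounds it by
$$e^{a_i^2G_{kl}}\,Ee^{-\theta Q_{kl}g\tilde g}=e^{a_i^2G_{kl}}(1-\theta^2Q_{kl}^2)^{-1/2}.$$
Here $\mathbf G=\{K/(K-1)\}^2\boldsymbol\Pi\mathbf Q\boldsymbol\Pi$, where $\boldsymbol\Pi$ is the centering projection. Therefore $\sum_lG_{kl}=0$ and $\|\mathbf G\|_F^2\le16\|\mathbf Q\|_F^2$. Also, $|G_{kl}|\le2$.

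*Step 3: Averaging over labels.* At the cost of a factor 2, let the second labeling be uniform on all $K^n$ labelings. Define
$$r_k=\sum_lQ_{kl}^2\le1,\qquad w_k=(1-\theta^2r_k)^{-1/2}\in[1,\omega].$$
By convexity, $\sum_l\{(1-\theta^2Q_{kl}^2)^{-1/2}-1\}\le w_k-1$. A second-order expansion of the exponential, in which the linear term sums to 0, then gives
$$\frac1K\sum_l\frac{e^{a_i^2G_{kl}}}{(1-\theta^2Q_{kl}^2)^{1/2}}\le1+\frac{e^{3a_i^2}-1}{K}\sum_lG_{kl}^2+e^{3a_i^2}\frac{w_k-1}{K}.$$
By the arithmetic–geometric mean inequality and the definition of $\mathcal G$, the product of these factors over group $k$ is at most
$$\Big[\exp\Big(\frac\eta K\sum_lG_{kl}^2\Big)\Big\{1+(1+\eta)\frac{w_k-1}K\Big\}\Big]^{n_k}.$$
The bracket lies between 1 and a constant. We may therefore replace each $n_k$ by $(q-2K-1)/\rho=n/K+o(n)$, at a cost of $e^{o(n)}$. In the product over $k$, we may then replace $\sum_lG_{kl}^2$ by $16r_k$.

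Since $r_k\le3(w_k-1)$, the resulting bracket satisfies

$$e^{16\eta r_k/K}\Big\{1+(1+\eta)\frac{w_k-1}K\Big\}\le1+(1+\delta)\frac{w_k-1}K\le w_k^\rho.\tag{A.2}$$

For the last inequality, concavity reduces the claim to the endpoints of $[1,\omega]$. It is an equality at 1. At $\omega$, the left side is at most $(1+2\delta)\omega/K\le e^{2\delta}\omega/K=\omega^\rho$.

*Step 4: Averaging over frames.* By (A.2) and Hadamard's inequality, the second moment given the frames is at most
$$e^{o(n)}\prod_k(1-r_k)^{-(q-2K-1)/2}\le e^{o(n)}\det(\mathbf I-\mathbf Q\mathbf Q')^{-(q-2K-1)/2}.$$
The matrix $\mathbf Q$ is distributed as a $K\times K$ corner of a uniform orthogonal matrix of order $q$. Its density on $\{\|\mathbf Q\|<1\}$ is $\det(\mathbf I-\mathbf Q\mathbf Q')^{(q-2K-1)/2}$ times a constant of order $q^{K^2/2}$ (Eaton 1989, chap. 7). Hence $E\mathcal L^2\le e^{o(n)}$.

*Step 5: Concentration.* Let $D(\mathbf X_1)$ be the minimum of $\{\sum_i(a_i-\mathbf x_{1i}'\mathbf b_{z_i})^2\}^{1/2}$ over $z\in\mathcal G$ and all frames, where $\mathbf x_{1i}'$ is row $i$ of $\mathbf X_1$. Under the planted law, $D^2\le2n/\omega^2$ whp. By the Cauchy–Schwarz inequality, this event has probability at least $e^{-o(n)}$ under the actual law.

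The function $D$ is 1-Lipschitz, so Gaussian concentration gives $D\le\sqrt{2n}/\omega+o(\sqrt n)$ whp. Multiplying the minimizing frame by $(12V/\eta)^{1/2}$ produces a balanced fit with $S^2\le36V/(\eta\omega^2)$. This proves (b). ∎

## APPENDIX B: PROOF OF THEOREM 2

Part (c) was proved in Section A.2. Parts (a) and (b) rest on the following proposition. We call a matrix *standard* if its entries are independent $N(0,1)$, and we write "ave" for an average over $i=1,\dots,n$.

*Proposition B.1.* Let $\mathbf W$ be a standard $n\times q$ matrix, with $q/n\to\gamma\in(0,1)$. Let $\mathbf m\in\mathbb R^n$ be nonrandom, and let $\mathbf b(\mathbf W)$ be a unit vector with Lipschitz constant $L=L_n\to0$. For fixed $\zeta\in(0,e^{-8}]$ and $r>0$,
$$n^{-1}\#\{i:|(\mathbf m+\mathbf W\mathbf b)_i|\le r\}\le(1+8\zeta)\gamma+r\exp\{C\log^2(1/\zeta)\}+o_p(1).$$

The sequences $\mathbf m$ and $\mathbf b$ are arbitrary, so the conclusion is uniform in them for a given $L_n$. We first establish two lemmas. The second is a dual inequality for control problems of the kind found by Montanari and Zhou (2024) and Huang et al. (2026). We prove it directly, which accommodates the offset $\mathbf m$ and any rate $L_n\to0$.

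### B.1 A Uniform Matrix Bound

For $\lambda>0$ and $\mathbf D=\operatorname{diag}(D_i)$, define
$$\Lambda(\lambda,\mathbf D)=\lambda\gamma+\operatorname{ave}\frac{\lambda D_i}{\lambda-D_i}.$$
Let $\mathcal D_R$ be the set of pairs with $1/R\le\lambda\le R$ and $-R\le D_i\le\lambda/2$ for all $i$.

*Lemma B.1.* Fix $R$ and $\eta>0$, and let $\mathbf Z$ be a standard $n\times q$ matrix with $q/n\to\gamma$. There is a constant $C'$ such that, for large $n$ and outside an event of probability at most $2e^{-n/2}$,
$$n^{-1}\operatorname{tr}(\mathbf Z'\mathbf D\mathbf Z\boldsymbol\Sigma)\le\{\Lambda(\lambda,\mathbf D)+4\eta\}\operatorname{tr}\boldsymbol\Sigma+C'\|\boldsymbol\Sigma\|$$
for all $(\lambda,\mathbf D)\in\mathcal D_R$ and all positive semidefinite $\boldsymbol\Sigma$.

*Proof.* The event $\mathcal E=\{\|\mathbf Z\|\le3\sqrt n\}$ fails with probability at most $e^{-n/2}$. Fix $(\lambda,\mathbf D)$. On $\mathcal E$, the largest eigenvalue of $\mathbf Z'\mathbf D\mathbf Z$ is at most

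$$\max_{|\mathbf v|=1,\ |\mathbf x|\le3\sqrt n}\ \min_{|\mathbf y|\le5R\sqrt n}\{\mathbf x'\mathbf D\mathbf x+2\mathbf y'(\mathbf Z\mathbf v-\mathbf x)\}.\tag{B.1}$$

We use Gordon's (1985) comparison theorem. It concerns two centered Gaussian processes, indexed by an outer and an inner variable, whose covariances agree when the outer variables agree. If the first has larger covariances otherwise, then its max–min, after any common deterministic shift, is stochastically smaller.

Apply this to $\mathbf y'\mathbf Z\mathbf v+g_0|\mathbf y|$ and $|\mathbf y|\mathbf h'\mathbf v+\mathbf y'\mathbf g$, where $g_0,\mathbf g,\mathbf h$ are independent and standard. The covariances differ by $(|\mathbf y||\tilde{\mathbf y}|-\mathbf y'\tilde{\mathbf y})(1-\mathbf v'\tilde{\mathbf v})\ge0$. Since $P(g_0\ge0)=1/2$, the upper tail of (B.1) is at most twice that of the max–min of
$$\mathbf x'\mathbf D\mathbf x+2|\mathbf y|\mathbf h'\mathbf v+2\mathbf y'(\mathbf g-\mathbf x).$$
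When $|\mathbf g|\le2\sqrt n$, the choice $\mathbf y=\lambda(\mathbf x-\mathbf g)$ bounds this expression by
$$\mathbf x'\mathbf D\mathbf x-\lambda|\mathbf x-\mathbf g|^2+\lambda|\mathbf h|^2\le\lambda|\mathbf h|^2+\sum_i\frac{\lambda D_ig_i^2}{\lambda-D_i}=n\Lambda+o_p(n).$$
Thus the largest eigenvalue is at most $n(\Lambda+\eta)$ with a probability that tends to 1 uniformly over $\mathcal D_R$.

Let $\Phi_j$ be the sum of the $j$ largest eigenvalues. It is the maximum of $\operatorname{tr}(\mathbf U'\mathbf Z'\mathbf D\mathbf Z\mathbf U)$ over orthonormal $j$-frames $\mathbf U$, so it is $6R\sqrt{jn}$-Lipschitz on $\mathcal E$. Gaussian concentration about the median, applied to a Lipschitz extension, gives
$$P\{\mathcal E,\ \Phi_j>jn(\Lambda+2\eta)\}\le\exp\{-j\eta^2n/(72R^2)\}.$$

The set $\mathcal D_R$ has a net with $e^{O(n)}$ points that approximates both $\Lambda$ and, on $\mathcal E$, the matrix $n^{-1}\mathbf Z'\mathbf D\mathbf Z$ to within $\eta$. Take $j$ to be a sufficiently large constant and apply a union bound. For all pairs simultaneously, at most $j$ eigenvalues of $n^{-1}\mathbf Z'\mathbf D\mathbf Z$ then exceed $\Lambda+4\eta$. Each exceeds it by a bounded amount, which proves the lemma. ∎

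### B.2 A Differential Inequality

Realize $\mathbf W$ as the value at time 1 of a matrix Brownian motion $\mathbf W_t$. Put
$$\mathbf b_t=E(\mathbf b\mid\mathbf W_t),\qquad\mathbf u_t=\mathbf m+\mathbf W_t\mathbf b_t.$$
For $t<1$, $\mathbf b_t$ is a smooth function of $\mathbf W_t$. Its Jacobian $\mathbf J_t$, a linear map from matrices to vectors, satisfies $\|\mathbf J_t\|\le L$, and $d\mathbf b_t=\mathbf J_t\,d\mathbf W_t$.

Define an increasing process by $a_0=0$ and
$$\dot a_t=|\mathbf b_t|^2+t\|\mathbf J_t\|_F^2.$$
Then $t|\mathbf b_t|^2-a_t$ is a martingale with quadratic variation at most $4L^2$. Therefore

$$Ea_1=1,\qquad\sup_t\big|t|\mathbf b_t|^2-a_t\big|=o_p(1),\qquad a_1=1+o_p(1).\tag{B.2}$$

Fix $w\in(0,1/2]$, and set
$$v_t=1+w^2-a_t,\qquad s_t=-\tfrac12\log v_t,\qquad x_i=u_{t,i}/\sqrt{v_t}.$$
We stop all processes if $v_t$ reaches $w^2/2$. By (B.2), whp this does not happen.

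*Lemma B.2.* Let $f$ be twice continuously differentiable, with $f$, $f'$, $xf'$, and $f''$ bounded. Let $\lambda_t$ be adapted, with $(\lambda_t,\operatorname{diag}f''(x_i))\in\mathcal D_R$ for a fixed $R$. Then $M_t=\operatorname{ave}f(x_i)$ differs by $o_p(1)$, uniformly in $t$, from an absolutely continuous process $\tilde M_t$ that whp satisfies

$$d\tilde M\le\Big[(\lambda+\sqrt v)\gamma+\operatorname{ave}\Big\{xf'+\frac{\lambda f''}{\lambda-f''}+\sqrt v\,f'^2\Big\}(x_i)\Big]ds\tag{B.3}$$

while $a_t\ge1/2$.

*Proof.* We have
$$d\mathbf u=(d\mathbf W)\mathbf b+\mathbf W\mathbf J\,d\mathbf W+\mathbf k\,dt,\qquad k_i=\sum_j\frac{\partial b_j}{\partial W_{ij}},$$
and $|\mathbf k|^2\le q\|\mathbf J\|_F^2$. Also, $da=2v\,ds$. Itô's formula for $M$ has four terms.

(i) The martingale term has expected quadratic variation $O(n^{-1}+L^2)$, because $E\|\mathbf W_t\|^2=O(n)$. It is therefore uniformly $o_p(1)$.

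(ii) The change in $v$ contributes $\operatorname{ave}\{x_if'(x_i)\}\,ds$.

(iii) The drift $\mathbf k$ contributes at most $v^{-1/2}\{(q/n)\operatorname{ave}f'^2\}^{1/2}\|\mathbf J\|_F\,dt$. While $a_t\ge1/2$, (B.2) gives $t|\mathbf b_t|^2\ge1/4$ whp, and then $\dot a\ge2\sqrt t\,|\mathbf b|\,\|\mathbf J\|_F\ge\|\mathbf J\|_F$. The contribution is thus at most $\sqrt v\,(q/n+\operatorname{ave}f'^2)\,ds$.

(iv) With $\mathbf D=\operatorname{diag}f''(x_i)$ and an independent standard matrix $\mathbf G$, the second-order term is

$$\frac1{2vn}E_{\mathbf G}\{(\mathbf G\mathbf b+\mathbf W\mathbf J\mathbf G)'\mathbf D(\mathbf G\mathbf b+\mathbf W\mathbf J\mathbf G)\}\,dt.\tag{B.4}$$

To bound it, take $N=\lfloor\sqrt n\rfloor$ independent copies $\mathbf G_j$. Let $\mathbf e=\mathbf b_t/|\mathbf b_t|$, or any fixed unit vector if $\mathbf b_t=\mathbf 0$. Then
$$\mathbf Z=(\mathbf W_t/\sqrt t,\ \mathbf G_1\mathbf e,\dots,\mathbf G_N\mathbf e)$$
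is a standard $n\times(q+N)$ matrix.

Let $\mathbf h_j$ stack $\sqrt t\,\mathbf J\mathbf G_j$ on top of $|\mathbf b_t|$ times the $j$th coordinate vector of $\mathbb R^N$. Then $\mathbf Z\mathbf h_j=\mathbf G_j\mathbf b+\mathbf W\mathbf J\mathbf G_j$. For $\boldsymbol\Sigma=N^{-1}\sum_j\mathbf h_j\mathbf h_j'$, we have
$$E_{\mathbf G}\operatorname{tr}\boldsymbol\Sigma=\dot a,\qquad E_{\mathbf G}\|\boldsymbol\Sigma\|\le C(L^2+\dot a/N).$$
The inequality follows from the usual Gaussian bound $E\|(\mathbf J\mathbf G_1,\dots,\mathbf J\mathbf G_N)\|^2\le C(\|\mathbf J\|_F^2+N\|\mathbf J\|^2)$.

By Lemma B.1, (B.4) is at most $(\Lambda+4\eta)\,ds$ plus a nonnegative error. The expected integral of this error is $O(L^2+Ea_1/N)+o(1)=o(1)$. Here the exceptional event contributes $o(1)$ by the Cauchy–Schwarz inequality, because its probability is exponentially small while $\|\mathbf Z\|$ and $\operatorname{tr}\boldsymbol\Sigma$ have polynomially bounded moments. Since $\eta$ is arbitrary and $s$ has bounded range, (B.3) follows. ∎

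### B.3 Proof of Proposition B.1

Let $F_t(r)=n^{-1}\#\{i:|u_{t,i}|\le r\}$. We apply Lemma B.2 twice. The first application bounds $F_t(r)$ by a multiple of $\gamma+r$. The second reduces the multiplier of $\gamma$ to nearly 1.

*Step 1: A bound of the correct order.* Fix $a\in[1/2,1)$ and $r$ with $1-a<r^2\le1/4$. We claim that, at the time when $a_t=a$,

$$F_t(r)\le C(\gamma+r)+o_p(1).\tag{B.5}$$

Take $w^2=r^2-(1-a)$, so that this time corresponds to $s=s_*=\log(1/r)$. Take $f(x)=e^{-x^2/2}$ and $\lambda=\max\{1,e^{(s_*-s)/2}\}$. Then
$$xf'+f''=-f,\qquad f''\le1/2,\qquad f''^2\le3f/2,\qquad f'^2\le f.$$
Since $\lambda f''/(\lambda-f'')=f''+f''^2/(\lambda-f'')$, inequality (B.3) becomes
$$d\tilde M\le\{2\lambda\gamma-(1-3/\lambda-e^{-s})M\}\,ds.$$
When $a_t=1/2$, we have $M\le1$ and $0\le s\le\frac12\log2$. Moreover, $\int_0^{s_*}(3/\lambda+e^{-s})\,ds\le7$. Gronwall's inequality gives $M\le e^7(2r+4\gamma)+o_p(1)$ at $s_*$, which proves (B.5).

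*Step 2: A sharper test function.* Put $\ell=\log(1+\zeta^{-2})\ge16$ and $\lambda=1/(16\ell)$, and define
$$g(x)=2\int_0^{|x|}\{\log(1+t^2/\zeta^2)\}^{1/2}dt,\qquad f=e^{-\lambda g}.$$
This $f$ is smooth and meets the boundedness conditions of Lemma B.2. We claim that

$$f''\le\frac\lambda2,\qquad f'^2\le f,\qquad xf'+\frac{\lambda f''}{\lambda-f''}\le-\lambda(1-2\zeta)f.\tag{B.6}$$

By symmetry, assume that $x\ge0$. For $x\le1$, we have $\lambda g'^2\le1/4$. For $x\ge1$, we have $g'\ge8$ and $\lambda g'^2\le1/4+4\lambda x$, so that
$$\lambda g'^2f\le\tfrac14+4\lambda xe^{-8\lambda(x-1)}\le\tfrac14+4\lambda+\tfrac1{2e}<\tfrac12.$$
Because $f''/\lambda=(\lambda g'^2-g'')f$ and $g''>0$, the first two inequalities in (B.6) follow.

Next, $g'g''=4x/(\zeta^2+x^2)$. This gives $xg'g''\ge2$ for $x\ge\zeta$. Together with $g'\le2x/\zeta$, it gives $g''\ge1/\zeta$ for $x\le\zeta$. Hence

$$2/g''\le\max(xg',2\zeta).\tag{B.7}$$

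We verify the third inequality in (B.6) in two cases.

If $xg'\ge2$, its left side is at most $-\lambda f\,(xg'-2\lambda g'^2)$. The expression in parentheses is at least $3/2$ when $x\le1$, and at least $8x-1/2-x/32>1$ when $x\ge1$.

If $xg'<2$, then $x<1$, and $g''>1$ by (B.7). Thus $h=g''-\lambda g'^2\ge g''/2$. Using $f\le1$ and (B.7),
$$xf'+\frac{\lambda f''}{\lambda-f''}=-\lambda f\Big(xg'+\frac h{1+hf}\Big)\le-\lambda f\Big(xg'+1-\frac2{g''}\Big)\le-\lambda(1-2\zeta)f.$$

*Step 3: Contraction.* Let $T=C_1\ell^2$, where $C_1$ is a large absolute constant. For the value $r$ in the proposition, put $w=2r/\zeta$ and $w_1=we^T$. If $w_1>\zeta\lambda$, then $2re^T/(\zeta^2\lambda)>1$ and the proposition is trivial. Assume that $w_1\le\zeta\lambda$.

Consider the time at which $\sqrt{v_t}=w_1$. Applying (B.5) to the finitely many radii $2^jw_1\le1/2$, $j\ge0$, shows that whp $F_t(y)\le C(\gamma+w_1+y)$ for all $y>0$. Since $f(x)\le2e^{-\lambda|x|}$, at this time
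$$M\le2\int_0^\infty F_t(w_1y/\lambda)e^{-y}\,dy\le C(\gamma+w_1)/\lambda.$$

From then on $\sqrt v\le\zeta\lambda$, so (B.3) and (B.6) give
$$d\tilde M\le\lambda\{(1+\zeta)\gamma-(1-3\zeta)M\}\,ds.$$
By time 1, $s$ has increased by $T+o_p(1)$. Choose $C_1$ so that $Ce^{-\lambda T/2}/\lambda\le\zeta$. Then
$$M_1\le(1+6\zeta)\gamma+\zeta w_1+o_p(1).$$
Finally, $f\ge1-\zeta$ on $[-\zeta,\zeta]$, and $v_1=w^2+o_p(1)$. Thus $F_1(r)\le(1+8\zeta)\gamma+2re^T/\zeta+o_p(1)$, as required. ∎

### B.4 Proof of Parts (a) and (b)

Condition on the random seed. By Kirszbraun's theorem, $\hat{\boldsymbol\beta}_k$ extends from $\Omega_n$ to all datasets with the same Lipschitz constant, so we may assume that (2) holds everywhere. Condition also on $(\mathbf X_0,\boldsymbol\mu)$ in (A.1), and put $\mathbf W=(\mathbf X_1,\boldsymbol\varepsilon)$.

Split $\hat{\boldsymbol\beta}_k$ into $\boldsymbol\beta_{(0)}$ and $\boldsymbol\beta_{(1)}$ conformably with $\mathbf X$, and define
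$$\kappa=(|\boldsymbol\beta_{(1)}|^2+\sigma^2)^{1/2},\qquad\mathbf b=(-\boldsymbol\beta_{(1)}',\sigma)'/\kappa.$$
The residual vector is $\boldsymbol\mu-\mathbf X_0\boldsymbol\beta_{(0)}+\kappa\mathbf W\mathbf b$. Each of $\mathbf b$, $\kappa$, and $\boldsymbol\beta_{(0)}$ is $O(L_n)$-Lipschitz in $\mathbf W$.

By the Gaussian Poincaré inequality, $\kappa$ and the $K^0$ entries of $\boldsymbol\beta_{(0)}$ differ by $o_p(1)$ from their conditional means $\bar\kappa\ge\sigma$ and $\bar{\boldsymbol\beta}_{(0)}$. Up to a vector of length $o_p(\sqrt n)$, the residual vector therefore equals $\bar\kappa(\mathbf m+\mathbf W\mathbf b)$, where $\mathbf m=(\boldsymbol\mu-\mathbf X_0\bar{\boldsymbol\beta}_{(0)})/\bar\kappa$.

Apply Proposition B.1 with $r=2w$, and with $e^{-8}\zeta$ in place of $\zeta$. This gives (a) for each fixed $w$, with $1+\zeta/2$ in place of $1+\zeta$. A finite dyadic grid and monotonicity extend the bound to all $w$. The remaining $\zeta p/2$ covers values of $w$ below the grid.

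For (b), take $\zeta=\delta/2$, and let $\Gamma$ be the exponential factor in (a). Put $t_k=\{\hat\alpha_k-(1+\zeta)p/n\}_+$. Applying (a) with $w=t_k/(2\Gamma)$ shows that component $k$ places weight at least $nt_k/2$ on residuals exceeding $\sigma w$ in absolute value. Hence
$$S^2\ge\frac{\sigma^2}{8\Gamma^2}\sum_kt_k^3.$$

For large $n$, $(1+\zeta)p/n\le(1-\delta/2)/K$. The uniform vector has the smallest $\ell_3$ norm among probability vectors, so Minkowski's inequality gives $\|\mathbf t\|_3\ge(\delta/2)\|\hat{\boldsymbol\alpha}\|_3$. Jensen's inequality gives $\sum_k\hat\alpha_k^3\ge e^{-2\hat H}$. Therefore $S^2\ge\sigma^2\delta^3e^{-2\hat H}/(64\Gamma^2)$, which proves (b). ∎

## APPENDIX C: PROOFS OF THEOREMS 3 AND 4

### C.1 Proof of Theorem 3

Insert Theorems 1 and 2 into (6). For a constant $A$ depending only on $c$ and $\sigma$, whp

$$\mathrm{MRC}_B/n\ge2(B-1)\hat H+2/\delta-C\log^2(2/\delta)-A\quad\text{for stable fits},\tag{C.1}$$

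$$\mathrm{MRC}_B/n\ge2(B-1/\delta)\hat H+2/\delta+\log\delta-A\quad\text{for all fits}.\tag{C.2}$$

By (7), the fits of Theorems 2(c) and 1(b) satisfy, respectively,

$$\mathrm{MRC}_B/n\le2(B-1)\log K+2/\delta+\log(CV),\tag{C.3}$$

$$\mathrm{MRC}_B/n\le2(B-1/\delta)\log K+2/\delta+\log(CV/\delta^2).\tag{C.4}$$

A fit with a finite criterion value has $\hat\alpha_k>p/n$ for all $k$. Concavity of the entropy then gives $\hat H\ge(1-\delta)\log K-o(1)$. Part (a) follows by letting $K$ increase in (C.1)–(C.4) and comparing with (8).

For (b), fix $K$ and let $\delta$ decrease. The bound (C.1) tends to $+\infty$. For $K\ge3$, the leading term of (C.4) is $2(1-\log K)/\delta$, which tends to $-\infty$. For $K=2$, the bound (C.2) is at least $2(1-\log2)/\delta+\log\delta-A$, which tends to $+\infty$. ∎

### C.2 Proof of Theorem 4

We first show that a regression cannot fit substantially more than $p$ observations unless nearly all of them come from one true class.

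*Lemma C.1.* Fix $M,\eta>0$. If $\Delta$ is sufficiently large, the following holds whp. Whenever $\{i:|y_i-\mathbf x_i'\boldsymbol\beta|\le M\}$ has at least $p+\eta n$ elements, all but $\eta n$ of them belong to one true class.

*Proof.* Work on the event $\|\mathbf X\|\le3\sqrt n$, and let $d(\boldsymbol\beta)=\min_j|\boldsymbol\beta-\boldsymbol\beta_j^0|$. Put $M'=M\{1+(18/\eta)^{1/2}\}$.

For $r\ge M'$, the set $\{r<d(\boldsymbol\beta)\le2r\}$ contains an $M$-net with at most $K^0(5r/M)^p$ points. If a vector in this set has $p+\eta n$ residuals bounded by $M$, then a net point has $p+\eta n/2$ residuals bounded by $M'$. At a net point, the residuals are independent, and each is bounded by $M'$ with probability at most $M'/r$. The probability that this occurs at some net point is therefore at most
$$K^02^n(5M'/M)^p(M'/r)^{\eta n/2}.$$
The sum of these bounds over $r=R,2R,4R,\dots$ tends to 0 for a sufficiently large $R$ that does not depend on $\Delta$.

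It remains to consider vectors with $|\boldsymbol\beta-\boldsymbol\beta_j^0|\le R$ for some $j$. At most $\eta n/2$ of the values $|\mathbf x_i'(\boldsymbol\beta-\boldsymbol\beta_j^0)|$ exceed $R(18/\eta)^{1/2}$. Within any other class, $y_i-\mathbf x_i'\boldsymbol\beta_j^0$ is normal with variance at least $\Delta^2$. For large $\Delta$, whp at most $\eta n/2$ of the latter values, in total, are bounded by $M+R(18/\eta)^{1/2}$. ∎

We now prove the theorem. Constants $c_1,C_1,C_2,\dots$ in this proof depend only on $c$ and the true proportions and variances. There are finitely many $K<1/\gamma$, so fix one with $K\ne K^0$, and suppose that a $K$-component fit beats the oracle.

*Step 1: The fit nearly refines the true partition.* By (6) and (8), $S^2\le A_1$ for some constant $A_1$. By Theorem 1(a) and (4), the first term of the criterion is bounded below by a constant times $n$. The second term is therefore $O(n)$, and (5) gives $\hat n_k\ge p+\eta_0n$ for all $k$. Neither $A_1$ nor $\eta_0>0$ depends on $\Delta$.

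Take a small $\eta<\eta_0/2$, and put $M^2=A_1/\eta$. The total weight on residuals exceeding $M$ in absolute value is at most $\eta n$. For large $\Delta$, Lemma C.1 assigns a true class $j(k)$ to each component $k$ in such a way that

$$\sum_{i,k}\tau_{ik}1\{z_i^0\ne j(k)\}\le(K+1)\eta n.\tag{C.5}$$

The masses $\pi_j=\sum_{k:j(k)=j}\hat\alpha_k$ then satisfy $\sum_j|\pi_j-\alpha_j^0|\le2(K+1)\eta+o_p(1)$. For small $\eta$, every $\pi_j\ge\alpha_*/2$. This excludes $K<K^0$, so $K>K^0$.

In case (b), we may now raise the oracle's weight to that of the fit, because this only increases the oracle's criterion value. Both are then charged the same weight $B\ge B_0$.

Let $k(j)$ be the largest component assigned to class $j$. Let $a\ge p/n$ be the total proportion in the remaining components. Each remaining component has $\hat\alpha_k\le\min(\pi_{j(k)}/2,a)$, and so
$$\hat H+\sum_j\pi_j\log\pi_j=\sum_k\hat\alpha_k\log\frac{\pi_{j(k)}}{\hat\alpha_k}\ge a\log\max\Big(2,\frac{\alpha_*}{2a}\Big).$$
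Taking $\eta$ sufficiently small in relation to $\gamma$, we obtain

$$\hat H-H^0\ge c_1a\log(e/a).\tag{C.6}$$

*Step 2: Small surplus components.* Suppose that $a\le a_0$, where $a_0<\alpha_*/8$ is a constant chosen below. Put $m=\lceil2an\rceil$. By (C.5), for small $\eta$, component $k(j)$ carries all but at most $m$ of the weight of class $j$. Hence $\mathrm{RSS}_{k(j)}$ is at least the smallest least squares residual sum obtainable by deleting $m$ observations from that class.

A given deletion lowers $\mathrm{RSS}_j^0$ by a $(\sigma_j^0)^2\chi_m^2$ variable. There are at most $(en/m)^m$ deletions, and $P(\chi_m^2>t)\le2^{m/2}e^{-t/4}$. A union bound with $t=12m\log(en/m)$, taken also over $m\ge p$, shows that whp

$$\mathrm{RSS}_j^0-\mathrm{RSS}_{k(j)}\le C_1na\log(e/a)\quad\text{for all }j.\tag{C.7}$$

Choose $a_0$, depending only on the true proportions and variances, so that (C.7) implies $S^2\ge\sigma^2/4$. Then $\hat\sigma_k^2\ge c^2\sigma^2/4$ by (4).

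The first term of the criterion, plus $n$, is the constrained minimum that defines the variances. The values $\hat\sigma^2_{k(j)}$ are feasible in the oracle's minimization, and the logarithms of any two fitted variances differ by at most $2\log(1/c)$. Together with (C.5) and (C.7), this shows that the oracle's first term exceeds that of the fit by at most $C_2na\log(e/a)$.

For the second term, note that $K\ge K^0+1$ and $\hat\alpha_{k(j)}\le\pi_j$. The left side of (5) shows that, for small $\eta$, the fit's second term is at least the oracle's. By (C.6), the fit's criterion value therefore exceeds the oracle's by at least
$$(2B_0c_1-C_2)\,na\log(e/a).$$
This is positive for large $B_0$.

*Step 3: Large surplus components.* Suppose that $a>a_0$. Then $\hat H-H^0\ge c_1a_0$. The functions $2/\delta-C\log^2(2/\delta)$ and $2/\delta+\log\delta$ are bounded below on $(0,1)$. By (C.1), (C.2), and (8), the difference between the two criterion values, divided by $n$, is at least
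$$2\{(B_0-1)c_1a_0-H^0\}-C_3\quad\text{in case (a)},$$
$$(2/\delta)\{(B_0-1)c_1a_0-H^0\}-C_3\quad\text{in case (b)}.$$
Both are positive for large $B_0$.

The requirements on $B_0$ in Steps 2 and 3 do not involve $K$, $\gamma$, or $\Delta$. We may therefore choose $B_0$ first, then $\eta$, and finally $\Delta_0$. In either step the fit fails to beat the oracle, which is a contradiction. ∎
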